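# The communication cost of storing patterns in a binary perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary perceptron with $n$ synapses has to store $k$ uniformly random binary patterns with a fixed stability, and each synapse sees only its own coordinate of the patterns. Without communication, the majority rule stores about $n/(\pi\log n)$ patterns. We determine what communication adds, over all interactive protocols on a public board, with no limit on rounds or computation.

With a fixed rate of $R<1$ bits per entry of the data, the sharp threshold is $n/(\pi D(R)\log n)$, where $D$ is the quadratic distortion–rate function of a fair sign. With $o(n^2/\log^2 n)$ bits in total, no protocol beats the success probability of the majority rule by more than $o(1)$, whatever $k$ is. For $k$ proportional to $n$, a protocol can save only a fraction $O(\log\log n/\log n)$ of the $nk$ bits of data. This order is attained whenever solutions of slightly larger stability exist with high probability. If the synapses are divided evenly among $m$ machines and $k/n$ is a small constant, the cost is $\frac12 mk\log_2\min\{m,n/m,\log n\}+O(mk)$ bits.

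## 1 Introduction and state of the art

Let $X$ be uniform in $\{\pm1\}^{k\times n}$, with rows $X_1,\dots,X_k$ (the patterns) and columns $X^1,\dots,X^n$. Fix a stability $\kappa\in\mathbb R$. A vector $w\in\{\pm1\}^n$ is a *solution* if

$$z_i(w):=\frac{\langle w,X_i\rangle}{\sqrt n}\ge\kappa\qquad\text{for all } i\le k. \tag{1}$$

A rule is *local* if $w_j$ depends only on $X^j$. The basic example is the majority rule $w_j=\operatorname{sign}\sum_iX_{ij}$, with ties broken by a fair coin. Chayti (2021) showed that it maximizes the mean stability among symmetric local rules, and concluded that non-local rules should be considered in order to store a linear number of patterns.

This raises a quantitative question: how much non-locality is needed to store a given number of patterns? We answer it in bits.

### 1.1 Protocols

Synapse $j$ knows $X^j$. The synapses share random coins independent of $X$, and write bits on a board that all of them can read. The board and the coins determine who writes next and when to stop. The bit written may also depend on the writer's column. At the end, each synapse chooses its weight from the board, the coins and its own column. Choosing a weight is free.

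Let $P_\kappa(n,k,B)$ be the largest probability of producing a solution with a protocol that never writes more than $B$ bits. Local rules correspond to $B=0$. When $B=nk$, the whole matrix can be published, and $P_\kappa$ is the probability that a solution exists.

Throughout, $\log$ is the natural logarithm, $H(t)=\Pr(N(0,1)>t)$, and

$$\ell=\log n,\qquad k_0=\frac{n}{\pi\ell}.$$

"W.h.p." means with probability tending to one as $n\to\infty$. Constants and error terms may depend on fixed parameters such as $\kappa$, but never on the protocol.

### 1.2 The distortion–rate function

A random sign of variance $v\in[0,1]$ has entropy, in bits,

$$\psi(v)=h\Big(\frac{1-\sqrt{1-v}}2\Big)=1-\frac1{\log 2}\sum_{j\ge1}\frac{(1-v)^j}{2j(2j-1)}, \tag{2}$$

where $h$ is the binary entropy. Put $\psi(v)=1$ for $v>1$. Then $\psi$ is nondecreasing and concave, and $\psi(0)=0$. In particular, $\psi(av)\le a\psi(v)$ for $a\ge1$. Also $\psi(v)\sim\frac v4\log_2\frac1v$ as $v\to0$.

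For $0\le R<1$, define $D(R)\in(0,1]$ by $\psi(D(R))=1-R$. Equivalently,

$$D(R)=4p(1-p),\qquad h(p)=1-R.$$

This is Shannon's distortion–rate function of a fair sign under squared error.

### 1.3 Some history

For $\kappa=0$, Krauth and Mézard (1989) predicted that solutions exist up to $k\approx0.833n$. For rigorous work on this prediction, see (Ding & Sun, 2019) and (Huang, 2024). Fang and Venkatesh (1998) proved that the majority rule has threshold $k_0$, with a Poisson number of errors in the critical window. Kim and Roche (1998) reached $0.005n$ with a multi-stage majority rule, which Chayti (2021) adapted to $\kappa\ge0$.

Later work includes further algorithms (Abbe, Li & Sly, 2022; Li, Schramm & Zhou, 2024), the exact online threshold (Jo & Lee, 2026), and bounds on the number of matrix–vector products (arXiv:2612.24697). These models give the algorithm access to sums over many columns. Here the synapses must pay to assemble such sums.

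Communication bounds for linear separation are known when the *examples* are distributed (Balcan, Blum, Fine & Mansour, 2012; Dagan, Kur & Shamir, 2019). The closest methods are the multiparty lower bounds for computing majorities of Phillips, Verbin and Zhang (2012) and Woodruff and Zhang (2012). The latter combine conditional independence given the transcript with anti-concentration, and we use that idea too. Those bounds hold up to constant factors and concern the evaluation of a prescribed function. Our problem is a search problem in which nothing has to be evaluated, and below $k_0$ it needs no communication at all.

### 1.4 Main contributions

The main contribution is an exact trade-off between communication and capacity (Theorem 2.4). For example, doubling the capacity of the majority rule costs $1-\psi(1/2)\approx0.40$ bits per entry of $X$.

We also resolve both ends of this trade-off more finely. At low rates, we find the optimal limiting success probability in the critical window (Theorem 2.2). It follows that the majority rule remains optimal far beyond the class of local rules (Corollary 2.3). For a linear number of patterns, publishing the whole matrix is optimal to first order, and we determine the order of the possible saving (Theorem 2.5). Section 2.6 treats machines holding several synapses, real weights and discrepancy.

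## 2 Basic results

### 2.1 Upper bound for all protocols

For a solution $w$, set

$$\Psi_\kappa(w)=\sum_{i=1}^k\psi\Big(\frac{(z_i(w)-\kappa)^2}{2\ell}\Big).$$

The next inequality says that every bit kept off the board must be paid for with excess stability.

**Theorem 2.1.** *Let $k_0/2\le k=O(n)$. For every protocol with $B$ bits, w.h.p. either its output $w$ is not a solution, or*

$$nk-B\le(1+o(1))\,n\,\Psi_\kappa(w)+O(nk/\ell^2).$$

### 2.2 The majority rule

Put

$$t=\sqrt{\frac{2n}{\pi k}}-\kappa,\qquad \lambda(n,k)=kH(t).$$

**Theorem 2.2 (Critical window).** *Suppose that $\lambda(n,k)\to\lambda\in(0,\infty)$ and $B=(r+o(1))nk/\ell$, with $r\ge0$ fixed. Then*

$$P_\kappa(n,k,B)\to\exp(-\lambda\,4^{-r}).$$

*The majority rule succeeds with probability tending to $e^{-\lambda}$.*

The last sentence is due to Fang and Venkatesh when $\kappa=0$. Note that the position of the window depends on $\kappa$, although the first-order threshold $k_0$ does not.

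**Corollary 2.3 (Optimality of the majority rule).** *If $B=o(n^2/\log^2n)$, then*

$$\sup_{k\ge1}\Big[P_\kappa(n,k,B)-\Pr(\text{the majority rule gives a solution})\Big]\to0.$$

### 2.3 The majority rule with compressed columns

A *$\rho$-copy* of a column is obtained by flipping each entry independently with probability $(1-\rho)/2$. Publishing one costs about $k(1-\psi(1-\rho^2))$ bits (Lemma A.4).

**Algorithm 1.** ***Input*** $X$ and a small constant $\delta>0$.

1. Put $n_1=n-\lceil\delta n\rceil$, $D=(1-4\delta)\min\{1,k_0/k\}$ and $\rho=\sqrt{1-D}$.
2. Each synapse $j\le n_1$ takes the majority weight $w_j$. It publishes $w_j$ and a $\rho$-copy $Y^j$ of its column.
3. Everyone computes $U=\rho\sum_{j\le n_1}w_jY^j$.
4. The other synapses publish their columns. They take the weights minimizing $\|\sum_{j>n_1}w_jX^j+U-\mathbb EU\|_\infty$.

***Output*** $w$.

**Theorem 2.4 (Communication and capacity).** *Let $k_0/2\le k=o(n)$, and fix $\varepsilon>0$.*

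1. *If $B\le nk\,[1-(1+\varepsilon)\psi(k_0/k)]$, then $P_\kappa(n,k,B)\to0$.*
2. *If $B\ge nk\,[1-(1-\varepsilon)\psi(k_0/k)]$, then $P_\kappa(n,k,B)\to1$.*

*In particular, for fixed $R\in[0,1)$ and $\gamma>0$, and for $k=\lfloor\gamma n/\log n\rfloor$,*

$$P_\kappa(n,k,Rnk)\to\begin{cases}1,&\gamma<1/(\pi D(R)),\\0,&\gamma>1/(\pi D(R)).\end{cases}$$

### 2.4 A linear number of patterns

Let $\Psi^*_\kappa(X)$ be the maximum of $\Psi_\kappa(w)$ over all solutions of stability $\kappa$, or $-\infty$ if there is none. When $k$ is proportional to $n$, Theorem 2.1 is tight up to an arbitrarily small change of $\kappa$.

**Theorem 2.5.** *Fix $c,\gamma>0$ and $\varepsilon\in(0,1)$. Let $k=\lfloor cn\rfloor$ and $\Delta=\gamma k\log\ell/\ell$. Then*

$$\Pr\big(\Psi^*_{\kappa+\varepsilon}\ge(1+\varepsilon)\Delta\big)-o(1)\le P_\kappa\big(n,k,n(k-\Delta)\big)\le\Pr\big(\Psi^*_\kappa\ge(1-\varepsilon)\Delta\big)+o(1).$$

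*Consequently, with $nk(1-\gamma\log\log n/\log n)$ bits:*

1. *the optimal success probability tends to $0$ if $\gamma$ is large enough;*
2. *it tends to $1$ if $\gamma$ is small enough, provided that solutions of some fixed stability $\kappa'>\kappa$ exist w.h.p.*

The protocol describes the matrix coarsely, selects a candidate, and then describes each row only as precisely as its stability requires.

**Algorithm 2.** ***Input*** $X,\varepsilon,\Delta$.

1. Let $J$ be the last $\lceil n/\ell^2\rceil$ columns and $I$ the others. Put $D=(\log\ell)^{-2}$ and $\rho=\sqrt{1-D}$.
2. The synapses in $I$ publish $\rho$-copies. Complete these to a $k\times n$ matrix $Y$ with public uniform columns.
3. Give up unless $\Psi^*_{\kappa+\varepsilon}(Y)\ge(1+\varepsilon)\Delta$. Otherwise choose a maximizer $w^*$ uniformly, and set $w_j=w_j^*$ for $j\in I$.
4. Put
$$y_i=\frac{\langle w^*,Y_i\rangle}{\sqrt n},\quad x_i=\frac{(y_i-\kappa-\varepsilon)^2}{2\ell},\quad D_i=\min\Big\{D,\frac{x_i}{1+\varepsilon/2}\Big\},\quad\rho_i=\sqrt{1-D_i}.$$
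The synapses in $I$ refine their copies to copies $Y'$ with correlation $\rho_i$ in row $i$ (Lemma A.4). Give up if this would exceed the budget.
5. Call row $i$ *late* if $n^{-1/2}\sum_{j\in I}w_j(\rho_iY'_{ij}-\rho Y_{ij})<-\varepsilon/4$. The synapses in $J$ take the majority over the late rows.

***Output*** $w$.

### 2.5 Basic ideas of the proofs

Given the board and the weights, the columns are independent, but the entries within a column can be dependent in an arbitrary way. We avoid studying this dependence by exposing the rows one at a time. Exposing a row preserves the independence of the columns, so the next row always has independent entries.

Suppose that the stability of this row has conditional variance $v_i$. Then the row has at most $n\psi(v_i)$ bits of conditional entropy, and by the chain rule these entropies must add up to about $nk-B$ or more. On the other hand, the stability has Gaussian moderate deviations. To survive $k$ rows, a protocol therefore needs $z_i-\kappa\gtrsim\sqrt{2v_i\ell}$ in almost every row. This gives Theorem 2.1.

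For $k=o(n)$, the sum of the truncated squared stabilities of any $w$ is at most about $2n/\pi$. Hence $\sum_iv_i\lesssim k_0$, and concavity of $\psi$ gives the formula of Theorem 2.4. The algorithms match it by cancelling the known part of the fluctuations, so that only the unknown part has to be covered by excess stability.

### 2.6 Extensions: machines, real weights and discrepancy

Let $m$ divide $n$. Suppose that each of $m$ machines holds $n/m$ columns and chooses their weights. Write $P^{(m)}_\kappa(n,k,B)$ for the optimal success probability.

**Theorem 2.6.** *Fix $c>0$. Let $k=\lfloor cn\rfloor$ and $\Lambda=\min\{m,n/m,\log n\}$. There are constants $C=C(c,\kappa)$ and $c_0(\kappa)>0$ such that, for every sequence $m=m(n)$:*

1. *if $B\le mk(\frac12\log_2\Lambda-C)$, then $P_\kappa^{(m)}(n,k,B)\to0$;*
2. *if $c\le c_0(\kappa)$ and $B\ge mk(\frac12\log_2\Lambda+C)$, then $P_\kappa^{(m)}(n,k,B)\to1$.*

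The method also applies to two neighbouring problems, again with one column per synapse.

**Proposition 2.7.**

1. *Let $k=\lfloor cn\rfloor$ with $c>0$ fixed, and allow arbitrary real weights. For some $c'>0$, every protocol with at most $c'n^2$ bits finds $w\ne0$ with $Xw\ge0$ only with probability $o(1)$.*
2. *Let $k=n$ and fix $R\in[0,1)$. The smallest value of $\|Xw\|_\infty$, with $w\in\{\pm1\}^n$, that a protocol with $Rn^2$ bits can achieve w.h.p. is $(1+o(1))\sqrt{2D(R)\,n\log n}$.*

## 3 Conclusion

Between local rules and full knowledge of the data, the capacity of the binary perceptron is governed by a distortion–rate function. The majority rule cannot be improved until the synapses exchange order $n^2/\log^2n$ bits. Any rule that stores a linear number of patterns, including the enhanced majority rule, requires them to exchange asymptotically as many bits as the data contain.

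Some questions remain. We have not evaluated $\Psi^*_\kappa$ beyond its order, and we make no claim about the running time of the protocols. The protocol of Theorem 2.6 needs a small load. We do not know whether its cost remains achievable up to the load at which solutions disappear.

## A Basic lemmas

We use the inequalities of Hoeffding, Bernstein, Khintchine and Berry–Esseen in their standard forms. For $k=O(n)$, the operator norm satisfies $\|X\|=O(\sqrt n)$ w.h.p., and $\mathbb E\|X\|^2=O(n)$. We also use two classical results.

**Moderate deviations** (Feller, 1943). Let $\xi_j$ be independent and centered, with $|\xi_j|\le M$ and total variance $s^2$. For $x\ge0$,

$$\Pr\Big(\sum_j\xi_j<-xs\Big)=(1+o(1))H(x)\quad\text{uniformly as }(1+x)^3M/s\to0. \tag{3}$$

**Rounding** (Spencer, 1985; Lovász, Spencer & Vesztergombi, 1986). For every $k\times N$ matrix $A$ with entries in $[-1,1]$ and every $x\in[-1,1]^N$, there is $w\in\{\pm1\}^N$ with

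$$\|A(w-x)\|_\infty\le C\sqrt k, \tag{4}$$

where $C$ is absolute.

Finally, $H(t+x/t)\sim e^{-x}H(t)$ when $t\to\infty$ and $x$ is bounded.

The first lemma is a standard form of the conditional Borel–Cantelli argument.

**Lemma A.1.** *Let $A_i\in\mathcal F_i$ be events adapted to a filtration. Put $q_i=\Pr(A_i\mid\mathcal F_{i-1})$ and $Q=\sum_{i\le k}q_i$. Let $\mathcal N$ be the event that no $A_i$ occurs. For $x\ge0$ and $0<\delta<1$,*

$$\Pr(\mathcal N,\ Q\ge x)\le e^{-x},\qquad \Pr(\mathcal N)\ge e^{-x/(1-\delta)}-\Pr\big(Q>x\text{ or }\max_iq_i>\delta\big).$$

*Proof.* The products $\prod_{l\le i}\mathbf 1_{A_l^c}e^{q_l}$ form a supermartingale, which gives the first bound.

For the second, replace $A_i$ by $A_i'=A_i\cap\{q_i\le\delta,\ \sum_{l\le i}q_l\le x\}$, with conditional probability $q_i'$. The product $\prod_i\mathbf 1_{(A_i')^c}/(1-q_i')$ has mean one and is at most $e^{x/(1-\delta)}$. So no $A_i'$ occurs with probability at least $e^{-x/(1-\delta)}$. The two families of events agree when $Q\le x$ and $\max_iq_i\le\delta$. ∎

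For $\theta\in\mathbb R^k$, put

$$\Gamma(\theta)=\max_{w\in\{\pm1\}^n}\sum_i\theta_iz_i(w)=n^{-1/2}\sum_j|\langle\theta,X^j\rangle|.$$

**Lemma A.2.** *(a) If $k=o(n)$, then w.h.p., for all $\theta$,*

$$\tfrac12\sqrt n\|\theta\|_2\le\Gamma(\theta)\le(1+o(1))\sqrt{2n/\pi}\,\|\theta\|_2+C\sqrt n\|\theta\|_\infty.$$

*(b) If $k\sim k_0$ and $A$ is fixed, then w.h.p., for all $\theta\in[0,1]^k$ with $\sum_i(1-\theta_i)\le Ak/\ell$,*

$$\Gamma(\theta)\le\sqrt{2n/\pi}\,\|\theta\|_2+k\ell^{-2/3}.$$

*Proof.* Khintchine's inequality and the $L^1$ Berry–Esseen bound give

$$\|\theta\|_2/\sqrt2\le\mathbb E|\langle\theta,X^1\rangle|\le\sqrt{2/\pi}\,\|\theta\|_2+C\|\theta\|_\infty.$$

Put $G=n^{-1/2}\sum_jX^j$. For a bounded set $T$, symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_{\theta\in T}|\Gamma(\theta)-\mathbb E\Gamma(\theta)|\le4\,\mathbb E\sup_{\theta\in T}|\langle\theta,G\rangle|.$$

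For the Euclidean unit ball, the right side is at most $4\sqrt k=o(\sqrt n)$. For the set in (b), use $|\langle\theta,G\rangle|\le|\langle\mathbf 1,G\rangle|+\|\mathbf 1-\theta\|_{4/3}\|G\|_4$. The right side is then at most

$$4\sqrt k+4(Ak/\ell)^{3/4}(3k)^{1/4}=O(k\ell^{-3/4}).$$

Markov's inequality proves both claims. ∎

For the majority rule on $k$ rows, the drift of each entry is

$$a:=\mathbb E[w_jX_{ij}]=\tfrac1k\mathbb E\Big|\sum_iX_{ij}\Big|=\sqrt{\tfrac2{\pi k}}\,(1+O(1/k)),\qquad a\ge\tfrac1{\sqrt{2k}}. \tag{5}$$

We also need a weighted version. For a unit vector $\theta\ge0$ and $\eta>0$, the *$(\theta,\eta)$-vote* is

$$w_j=\operatorname{sign}(\langle\theta,X^j\rangle+\eta g_j),$$

where the $g_j$ are independent standard Gaussians. Write $a_i=\mathbb E[w_jX_{ij}]$.

**Lemma A.3.** *If $\eta=1$, then $a_i\ge\theta_i/3$. If $\|\theta\|_\infty=O(k^{-1/2})$ and $\eta=k^{-1/6}$, then $a_i=\sqrt{2/\pi}\,\theta_i(1+O(k^{-1/3}))$.*

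*Proof.* Let $f$ be the density of $\sum_{l\ne i}\theta_lX_{lj}+\eta g_j$. Then $a_i=\int_{-\theta_i}^{\theta_i}f$. For $\eta=1$, Jensen's inequality gives $f\ge e^{-1/2}/\sqrt{2\pi}>1/6$ on this interval.

In the second case, Berry–Esseen and integration by parts show that $f$ is within $O(\|\theta\|_\infty/\eta)$ of the $N(0,1-\theta_i^2+\eta^2)$ density. So $f=(2\pi)^{-1/2}+O(k^{-1/3})$ on the interval. ∎

The next lemma combines successive refinement (Equitz & Cover, 1991) with channel simulation by rejection sampling (see Harsha, Jain, McAllester & Radhakrishnan, 2010).

**Lemma A.4.** *Let $k_0/2\le k=O(n)$. Suppose that $y\in\{\pm1\}^k$ and numbers $0\le\rho_i\le\rho_i'\le1$ are public, with $\rho_i'>0$. Suppose that, given these, a synapse's column $x$ has independent entries with means $\rho_iy_i$.*

*Consider the following joint law, independent over $i$: the sign $y_i'$ has mean $(\rho_i/\rho_i')y_i$, and given $y_i'$ the sign $x_i$ has mean $\rho_i'y_i'$. Up to an error $o(1/n)$ in total variation, the synapse can publish a vector $y'$ with this joint law, using at most*

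$$\sum_i\big[\psi(1-\rho_i^2)-\psi(1-\rho_i'^2)\big]+2k^{2/3}$$

*bits. Taking $\rho_i=0$ and $\rho_i'=\rho$ gives a $\rho$-copy.*

*Proof.* Let $\nu$ be the law of $y'$ given $y$, and $\nu_x$ its law given $(x,y)$. By Bayes' formula,

$$\log_2\frac{\nu_x(y')}{\nu(y')}=\sum_i\log_2\frac{\Pr(x_i\mid y_i')}{\Pr(x_i\mid y_i)}.$$

Under the joint law, the terms are independent and have uniformly exponential tails. Their means add up to the sum in the statement. Let $\beta$ be that sum plus $k^{2/3}$, and put $\epsilon_x=\nu_x\{\nu_x>2^\beta\nu\}$. Bernstein's inequality gives $\mathbb E\epsilon_x\le e^{-\Omega(k^{1/3})}$.

The shared coins supply $\lceil n2^\beta\rceil$ independent samples from $\nu$. The synapse accepts each with probability $\min\{1,2^{-\beta}\nu_x/\nu\}$, and writes the index of the first accepted sample. An accepted sample has law proportional to $\min\{\nu_x,2^\beta\nu\}$. If $\epsilon_x\le1/2$, this law is within $\epsilon_x$ of $\nu_x$, and some sample is accepted except with probability at most $e^{-n/2}$. Now average over $x$. ∎

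Each protocol below uses this lemma at most $2n$ times. We may therefore analyze it as if the copies had exactly the intended law.

**Lemma A.5.** *Let $k\sim k_0$ and $n/2\le N\le n$. Suppose that $N$ synapses independently apply the same randomized local rule. Assume that $\Pr(w_j=1\mid X^j)$ is nondecreasing in each entry, and that $a_i=\mathbb E[w_jX_{ij}]=O(k^{-1/2})$ uniformly in $i$. Then, uniformly over $\tau_i\in[\ell^{1/4},\ell]$,*

$$\Pr\Big(\sum_{j\le N}w_jX_{ij}\ge Na_i-\tau_i\sqrt N\text{ for all }i\Big)\ge\exp\Big(-\sum_iH(\tau_i)\Big)-o(1).$$

*Proof.* Let $\mathcal F_i$ be generated by the weights and the first $i$ rows, and put $e_{ij}=\mathbb E[X_{ij}\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the columns are independent.

Fix the other entries of column $j$, and let $p_\pm$ be the probability of $w_j=1$ when $X_{ij}=\pm1$. Conditioning on more information can only increase $\mathbb E|e_{ij}|$. Hence, by monotonicity,

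$$\mathbb Ee_{ij}^2\le\mathbb E|e_{ij}|\le\mathbb E|p_+-p_-|=a_i.$$

For fixed $i$, the variables $w_je_{ij}$ are i.i.d. with mean $a_i$. By Bernstein's inequality, w.h.p., for all $i$,

$$\Big|\sum_jw_je_{ij}-Na_i\Big|\le n^{1/3},\qquad\sum_je_{ij}^2\le n^{2/3}.$$

By (3), the conditional probability that row $i$ violates its inequality is then $(1+o(1))H(\tau_i)=o(1)$. Apply the second bound of Lemma A.1. ∎

## B Proofs of the main results

### B.1 Exposing the rows

In all impossibility proofs we condition on the coins, so the protocol is deterministic. A *cell* is the set of matrices giving a specified final board and a specified $w$. There are at most $2^{B+n}$ cells. Each bit and each weight imposes a condition on a single column, so every cell is a product of sets of columns. This is the usual rectangle property (Kushilevitz & Nisan, 1997).

Let $\mathcal F_i$ be generated by the cell and $X_1,\dots,X_i$. Its atoms are again products, so the entries of $X_i$ are independent given $\mathcal F_{i-1}$. Write $z_i=z_i(w)$ and

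$$e_{ij}=\mathbb E[X_{ij}\mid\mathcal F_{i-1}],\qquad\bar z_i=\mathbb E[z_i\mid\mathcal F_{i-1}],\qquad v_i=\frac1n\sum_j(1-e_{ij}^2).$$

Thus $v_i$ is the conditional variance of $z_i$. Put $q_i=\Pr(z_i<\kappa\mid\mathcal F_{i-1})$ and $Q=\sum_iq_i$.

Call row $i$ *open* if $v_i\ge\ell^{-3}$. For an open row, set $t_i=(\bar z_i-\kappa)/\sqrt{v_i}$. Estimate (3) applies conditionally to both tails of $(z_i-\bar z_i)/\sqrt{v_i}$, for $0\le x\le\ell$. With $t_i^+=\max\{t_i,0\}$, it follows that every open row satisfies

$$q_i\ge(1-o(1))H(t_i^+)-n^{-10}. \tag{6}$$

The last term covers the case $t_i>\ell$.

**Lemma B.1.** *If $k=O(n)$, then w.h.p. $\sum_i\psi(v_i)\ge k-B/n-\ell$.*

*Proof.* The cells with fewer than $2^{nk-B-2n}$ elements have total probability at most $2^{-n}$. For the cell $\mathcal C$ containing $X$, the chain rule and conditional independence give

$$\log_2|\mathcal C|=\sum_{i,j}-\log_2\frac{1+e_{ij}X_{ij}}2.$$

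Given $\mathcal F_{i-1}$, the $(i,j)$ term has mean $\psi(1-e_{ij}^2)$ and uniformly bounded variance. After subtracting these means, the terms are orthogonal. So their centered sum has variance $O(nk)$, and w.h.p. it is at most $n\sqrt\ell$. Finally, $\sum_j\psi(1-e_{ij}^2)\le n\psi(v_i)$ by concavity. ∎

### B.2 Proof of Theorem 2.1

By Lemma A.1, the probability of success with $Q\ge\ell$ is at most $1/n$. So assume $Q<\ell$. We discard three kinds of rows.

- Rows that are not open. Each has $\psi(v_i)=O(\ell^{-2})$.
- Rows with $q_i>\ell^4/k$. There are at most $k/\ell^3$ of them.
- Open rows with $|z_i-\bar z_i|>\ell^{1/4}\sqrt{v_i}$. By (3) and Markov's inequality, there are w.h.p. at most $k/\ell^3$ of them.

The discarded rows contribute $O(k/\ell^2)$ to $\sum_i\psi(v_i)$.

For every other row, (6) and $\log k\sim\ell$ give $t_i\ge(1-o(1))\sqrt{2\ell}$. Hence $z_i-\kappa\ge(1-o(1))\sqrt{2\ell v_i}$, and

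$$\psi(v_i)\le(1+o(1))\,\psi\big((z_i-\kappa)^2/(2\ell)\big).$$

Sum over the rows and apply Lemma B.1. ∎

### B.3 Proof of Theorem 2.2

The hypothesis implies $k\to\infty$ and $t^2\sim2\log k$. Hence $k\sim k_0$ and $t\sim\sqrt{2\ell}$.

**Upper bound.** By (2), $1-\psi(v)\ge(1-v)/\log4$ on $[0,1]$. Lemma B.1 therefore gives, w.h.p.,

$$\sum_i(1-v_i)\le(r\log4+o(1))\,k/\ell.$$

Let $\theta_i=\sqrt{v_i}$ on open rows, and $\theta_i=0$ elsewhere. Then

$$\sum_i(1-\theta_i)\le k-\|\theta\|_2^2\le(r\log4+o(1))\,k/\ell. \tag{7}$$

The coefficients $\theta_i$ are predictable, so $\sum_i\theta_i(z_i-\bar z_i)$ has mean zero and variance at most $k$. Combining this with Lemma A.2(b) and (7), we get, w.h.p.,

$$\sum_{i\text{ open}}\theta_i^2t_i=\sum_i\theta_i(\bar z_i-\kappa)\le\sqrt{2n/\pi}\,\|\theta\|_2-\kappa\|\theta\|_2^2+O(k\ell^{-2/3}).$$

Fix $0<x<\lambda4^{-r}$, and suppose that $Q<x$. By (6), only $O(1)$ open rows have $t_i<0$. Each contributes $O(\sqrt n)$ in absolute value to the left side, so the same bound holds with $t_i^+$ in place of $t_i$. Dividing by $\|\theta\|_2^2$ and using (7) gives

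$$\frac{\sum_{i\text{ open}}\theta_i^2t_i^+}{\|\theta\|_2^2}\le t+\frac{r\log4+o(1)}t.$$

The function $H$ is decreasing and convex on $[0,\infty)$, and $\theta_i\le1$. By (6) and Jensen's inequality,

$$Q\ge(1-o(1))\,\|\theta\|_2^2\,H\Big(t+\frac{r\log4+o(1)}t\Big)-o(1)=\lambda4^{-r}-o(1).$$

This contradicts $Q<x$. Thus $Q\ge x$ w.h.p., and Lemma A.1 bounds the success probability by $e^{-x}+o(1)$. Let $x\uparrow\lambda4^{-r}$.

**The majority rule.** Apply Lemma A.5 with $N=n$ and $\tau_i=a\sqrt n-\kappa$. By (5), the success probability is at least $e^{-\lambda}-o(1)$. With the upper bound, this proves the last assertion of the theorem and the case $r=0$.

**A protocol for $r>0$.** Fix $0<r'<r$. Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\rho^2=2r'\log4/\ell$. Each of the first $n_1$ synapses publishes its majority weight and a $\rho$-copy $Y^j$. By (2) and Lemma A.4, this costs $(r'+o(1))nk/\ell\le B$ bits.

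Their contribution to $Xw$ is $U+W$, where

$$U=\rho\sum_{j\le n_1}w_jY^j,\qquad W=\sum_{j\le n_1}w_j(X^j-\rho Y^j). \tag{8}$$

The vector $U$ is public. Write $\tilde U=U-\mathbb EU$ and $\tilde W=W-\mathbb EW$. Let $\mathcal E$ be the event

$$\|\tilde U\|_\infty\le C\sqrt n,\quad\|\tilde U\|_2^2\le\frac{nk}{\sqrt\ell},\quad\Big|\sum_i\tilde U_i\Big|\le n,\quad\|\tilde W\|_\infty\le1.1\sqrt{n\ell}.$$

It holds w.h.p. The first and last bounds follow from Hoeffding's and Bernstein's inequalities. The other two follow because $\mathbb E\|\tilde U\|_2^2$ and $\operatorname{Var}\sum_iU_i$ are both at most $\rho^2nk$.

Put $d=n_2a\mathbf 1-\tilde U$. Since $n_2a$ has order $\sqrt{n\ell}$, on $\mathcal E$ we have $d_i\sim n_2a$ uniformly in $i$, and

$$\|d\|_2=n_2a\sqrt k\,(1+O(\ell^{-3/2})).$$

The last $n_2$ synapses take the $(d/\|d\|_2,k^{-1/6})$-vote and write nothing. By Lemma A.3, their mean contribution to row $i$ is $d_i+O(\sqrt n/\ell)$. If $V$ is their centered contribution, then on $\mathcal E$

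$$\langle w,X_i\rangle=na+\tilde W_i+V_i+O(\sqrt n/\ell).$$

Let $t'=t-C'/\ell$ with $C'$ large, and put $\tau_i=(t'\sqrt n+\tilde W_i)/\sqrt{n_2}$. The protocol succeeds if $V_i\ge-\tau_i\sqrt{n_2}$ for all $i$. On $\mathcal E$, every $\tau_i$ lies in $[0.4\sqrt\ell,4\sqrt\ell]$. Apply Lemma A.5 conditionally on the first half, and then Jensen's inequality:

$$\Pr(\text{success})\ge\exp\Big(-\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_iH(\tau_i)\Big]\Big)-o(1).$$

Let $S$ be an independent sum of $n_2$ fair signs. The variance of $\tilde W_i+S$ is $n(1-\rho^2/2+O(1/k))$. Two applications of (3) give

$$\mathbb E[\mathbf 1_{\mathcal E}H(\tau_i)]\le(1+o(1))\Pr(\tilde W_i+S<-t'\sqrt n)=(1+o(1))\,4^{-r'}H(t).$$

So the success probability is at least $\exp(-\lambda4^{-r'})-o(1)$. Let $r'\uparrow r$. ∎

### B.4 Proof of Corollary 2.3

It suffices to consider sequences $k=k(n)$ along which $\lambda(n,k)$ has a limit in $[0,\infty]$. A finite positive limit is covered by Theorem 2.2 with $r=0$.

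If the limit is zero, the majority rule succeeds w.h.p. by a union bound. For $k\le k_0/2$, use (5) and Hoeffding's inequality. For larger $k$, use (5) and (3).

Suppose that the limit is infinite. For every fixed $\lambda>0$, we can choose $k'\le k$ with $\lambda(n,k')\to\lambda$. Indeed, $\lambda(n,\cdot)$ is increasing, and its consecutive ratios tend to one near $k_0$. Also, $P_\kappa(n,k,B)$ is nonincreasing in $k$, because extra rows can be generated from the coins. Thus $\limsup P_\kappa(n,k,B)\le e^{-\lambda}$ for every $\lambda$. ∎

### B.5 Proof of Theorem 2.4

**Part 1.** For a solution $w$, put $\theta_i=\min\{1,(z_i-\kappa)/\sqrt{2\ell}\}$. We have $|\kappa|\sum_i\theta_i=o(\sqrt n)\|\theta\|_2$. So by Lemma A.2(a), w.h.p. every solution satisfies

$$\sqrt{2\ell}\,\|\theta\|_2^2\le\sum_i\theta_i(z_i-\kappa)\le(1+o(1))\sqrt{2n/\pi}\,\|\theta\|_2+C\sqrt n.$$

Hence $\|\theta\|_2^2\le(1+o(1))k_0$. By concavity,

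$$\Psi_\kappa(w)=\sum_i\psi(\theta_i^2)\le(1+o(1))\,k\,\psi(k_0/k).$$

Since $\psi(k_0/k)\ge\min\{1,k_0/k\}\gg\ell^{-2}$, Theorem 2.1 gives the claim.

**Part 2.** Run Algorithm 1. By Lemma A.4, the number of bits saved out of $nk$ is at least

$$n_1\big(k\psi(D)-2k^{2/3}-1\big)\ge(1-5\delta-o(1))\,nk\,\psi(k_0/k).$$

This respects the budget when $5\delta<\varepsilon$.

Define $U$ and $W$ by (8), so that $\mathbb EU_i+\mathbb EW_i=n_1a$. The summands of $W_i$ are independent, bounded by $2$, and have second moment $D$. Since $Dn\gg\ell$, Bernstein's inequality gives, w.h.p., for all $i$,

$$W_i-\mathbb EW_i\ge-(1+\delta)\sqrt{2Dn\ell}\ge-(1+\delta)(1-2\delta)\,n\sqrt{2/(\pi k)}.$$

Next, $\mathbb E\|U-\mathbb EU\|_2^2\le nk$, so $\|U-\mathbb EU\|_2=o(n)$ w.h.p. Let $A$ be the matrix formed by the last $n_2=n-n_1$ columns. Apply the lower bound of Lemma A.2(a) to $A$. It shows that the support function of $A[-1,1]^{n_2}$ is at least $n_2\|\theta\|_2/2$. This convex set therefore contains $\mathbb EU-U$, and by (4) the minimum in step 4 is $O(\sqrt k)$.

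Adding the three contributions, we find that w.h.p. every row satisfies

$$\langle w,X_i\rangle\ge(2\delta^2-o(1))\,n\sqrt{2/(\pi k)}-O(\sqrt k).$$

The right side exceeds $\kappa\sqrt n$ because $k=o(n)$.

The last statement of the theorem follows from parts 1 and 2 when $\gamma\ge1/\pi$. When $\gamma<1/\pi$, the majority rule succeeds w.h.p., as shown in B.4. ∎

### B.6 Proof of Theorem 2.5

The upper bound is immediate from Theorem 2.1. For the lower bound, run Algorithm 2. The matrix $Y$ is uniform, so step 3 is passed with probability $\Pr(\Psi^*_{\kappa+\varepsilon}\ge(1+\varepsilon)\Delta)$. We show that the probability of passing it and then failing is $o(1)$.

**The budget.** W.h.p. $\|Y\|=O(\sqrt n)$, so $\sum_ix_i=O(k/\ell)$. By concavity,

$$\sum_{i:x_i>D}\psi(x_i)\le\frac{\psi(D)}D\sum_ix_i=O\Big(\frac{k\log\log\ell}\ell\Big)=o(\Delta).$$

Therefore

$$\sum_i\psi(D_i)\ge\frac{(1+\varepsilon)\Delta-o(\Delta)}{1+\varepsilon/2}\ge\Delta+4k^{2/3}.$$

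Given $Y$ and $w^*$, the entries $X_{ij}$ with $j\in I$ are independent with means $\rho Y_{ij}$. So Lemma A.4 applies in step 4. In its two messages, each synapse in $I$ writes at most $k-\sum_i\psi(D_i)+4k^{2/3}\le k-\Delta$ bits.

**The stabilities.** Put

$$\tilde y_i=\frac1{\sqrt n}\sum_{j\in I}w_jY_{ij},\qquad\hat z_i=\frac{\rho_i}{\sqrt n}\sum_{j\in I}w_jY'_{ij},\qquad z_i^I=\frac1{\sqrt n}\sum_{j\in I}w_jX_{ij}.$$

The law of $(Y,w^*)$ is invariant under permutations of the columns. Hoeffding's inequality for sampling without replacement therefore gives, w.h.p. and uniformly in $i$,

$$\tilde y_i=(1-|J|/n)\,y_i+o(1).$$

Given $(Y,w^*)$, the variable $\hat z_i$ has mean $\rho\tilde y_i$ and variance at most $\rho_i^2-\rho^2\le D$. By Bernstein's inequality, row $i$ is late with probability at most $\exp(-\varepsilon^2/(40D))\le\ell^{-20}$. So w.h.p. at most $k/\ell^{10}$ rows are late.

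Given also $Y'$, the variable $z_i^I$ has mean $\hat z_i$ and variance at most $D_i$. By Bernstein's inequality again, w.h.p., for all $i$,

$$z_i^I\ge\hat z_i-\sqrt{2(1+\varepsilon/4)D_i\ell}-o(1)\ge\hat z_i-\chi\,(y_i-\kappa-\varepsilon)-o(1),$$

where $\chi=\sqrt{(1+\varepsilon/4)/(1+\varepsilon/2)}<1$.

Recall that $\rho\to1$ and $y_i\ge\kappa+\varepsilon$. A row that is not late has $\hat z_i\ge\rho\tilde y_i-\varepsilon/4$, and hence $z_i^I\ge\kappa+\varepsilon/2$. Moreover, w.h.p. every row has $z_i^I\ge-3\sqrt\ell$, by Hoeffding's inequality given $(Y,w^*)$.

The true columns in $J$ are independent of everything used so far. By (5), their mean contribution to the stability of a late row is $\Omega(\ell^3)$. For the other rows it is zero. W.h.p. all these contributions are within $O(\sqrt{|J|\ell/n})=o(1)$ of their means. Thus $w$ is a solution.

**The two consequences.** The bound $\|X\|=O(\sqrt n)$ and concavity give $\Psi_\kappa^*\le k\psi(C/\ell)=O(k\log\ell/\ell)$ w.h.p. In the other direction, suppose that a solution of stability $\kappa'$ exists, and take $\varepsilon\le(\kappa'-\kappa)/2$. Then $\Psi^*_{\kappa+\varepsilon}\ge k\psi(\varepsilon^2/(2\ell))=\Omega(k\log\ell/\ell)$. ∎

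## C Proofs of the extensions

### C.1 Successful protocols predict the rows

The contribution of a machine need not be small, so (3) is no longer available. We use symmetrization in its place.

Let $k=\lfloor cn\rfloor$, and divide the columns into $m$ blocks. Consider a partition of the matrices into cells, each of which is a product over the blocks and carries a unit vector $u\in\mathbb R^n$. Define $\mathcal F_i$ as in B.1.

Using fresh randomness, draw a *guess* $X_i'$ from the law of $X_i$ given $\mathcal F_{i-1}$. Let $S_{i\alpha}$ and $S'_{i\alpha}$ be the contributions of block $\alpha$ to $\langle u,X_i\rangle$ and $\langle u,X_i'\rangle$. Put $L=\min\{m,\ell\}$.

**Lemma C.1.** *W.h.p., either $\langle u,X_i\rangle<\kappa$ for some $i$, or there is a set $E$ of at most $\ell\sqrt n$ rows such that*

$$\sum_{i\notin E}\sum_\alpha|S_{i\alpha}-S'_{i\alpha}|\le Ck\sqrt{m/L}.$$

*Proof.* Just before exposing row $i$, expose the unordered pairs $\{S_{i\alpha},S'_{i\alpha}\}$. The pairs are conditionally independent, and each is exchangeable. So, given everything exposed,

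$$\langle u,X_i\rangle=M_i+\sum_\alpha\epsilon_\alpha G_{i\alpha},$$

where the $\epsilon_\alpha$ are independent fair signs, $M_i=\frac12\langle u,X_i+X_i'\rangle$ and $G_{i\alpha}=\frac12|S_{i\alpha}-S'_{i\alpha}|$.

Let $E$ be the set of rows whose conditional failure probability exceeds $n^{-1/2}$. By Lemma A.1 for this enlarged filtration, the probability that no row fails and $|E|>\ell\sqrt n$ is at most $1/n$.

We now use the blocking argument of Montgomery-Smith (1990). Split the $m$ indices into $L'=\min\{m,\lfloor\ell/5\rfloor\}$ groups of size at most $2m/L'$. By the Paley–Zygmund inequality, with probability at least $3/32$ a Rademacher sum is at most $-\frac12$ times the Euclidean norm of its coefficients. Apply this in every group, together with Cauchy–Schwarz. With conditional probability at least $(3/32)^{L'}>n^{-1/2}$,

$$\sum_\alpha\epsilon_\alpha G_{i\alpha}\le-\sqrt{L'/(8m)}\sum_\alpha G_{i\alpha}.$$

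Hence every $i\notin E$ satisfies $\sum_\alpha G_{i\alpha}\le\sqrt{8m/L'}\,(M_i-\kappa)$.

It remains to show that $\sum_i|M_i|=O(k)$ w.h.p. First, $\sum_i|\langle u,X_i\rangle|\le\sqrt k\|X\|=O(k)$ w.h.p. Second, in the filtration that exposes $X_i$ and $X_i'$ together, the variables $|\langle u,X_i'\rangle|-|\langle u,X_i\rangle|$ are martingale differences. Their sum has variance at most $2\mathbb E\|X\|^2=O(n)$, so it is $o(k)$ w.h.p. ∎

We combine this lemma with a counting observation. For a fixed cell, the guessing procedure can be run on a uniform matrix that is not conditioned to lie in that cell. If the previous rows are incompatible with the cell, guess arbitrarily. In this *free experiment*, $u$ is fixed, and each row is independent of its guess and of the past. The probability of any event in the real experiment is at most the sum, over the cells, of its probabilities in the free experiments.

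### C.2 Proof of Theorem 2.6

Put $b=n/m$ and $\omega=\max\{1,\sqrt{b/L}\}$, so that $\sqrt b/\omega=\sqrt\Lambda$.

**Part 1.** Use the at most $2^{B+n}$ cells defined by the board and $w$, with $u=w/\sqrt n$. Set

$$Z=\sum_{i,\alpha}\log_2\Big(1+\frac{\sqrt n\,|S_{i\alpha}-S'_{i\alpha}|}\omega\Big).$$

By Lemma C.1, w.h.p. either the protocol fails or $Z\le C_1mk$. Indeed, the rows outside $E$ contribute $O(k\sqrt{nm/L}/\omega)=O(mk)$, and the rows in $E$ contribute $O(m\ell^2\sqrt n)=o(mk)$.

In a free experiment, the variables $\sqrt nS_{i\alpha}$ are independent sums of $b$ fair signs, with atoms of mass at most $b^{-1/2}$. Also, $\sum_{y\in\mathbb Z}(1+|y|/\omega)^{-2}\le3\omega$. Taking expectations row by row gives $\mathbb E2^{-2Z}\le(3/\sqrt\Lambda)^{mk}$. Hence, in the real experiment,

$$\Pr(Z\le C_1mk)\le2^{B+n+2C_1mk}\,(3/\sqrt\Lambda)^{mk}.$$

Since $n=O(mk)$, this tends to zero if the constant $C$ in the theorem is large enough.

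**Part 2.** We use a multi-stage scheme in the manner of Kim and Roche (1998), with rounded messages.

*The stages.* Number the stages $s=0,1,\dots$. If at most $n/\ell^2$ columns remain, the next stage takes all of them and is the last. Otherwise it takes half of the remaining machines, rounded up. If only one machine remains, it takes half of that machine's remaining columns, rounded up. There are $O(\log\ell)$ stages, and their sizes satisfy

$$3^{-s}n/2\le n_s\le2^{-s}n,\qquad n_s\ge n/(6\ell^2).$$

*The messages.* After choosing its weights, a machine publishes its contribution to $Xw$. Each coordinate is rounded to a neighbouring multiple of $\omega$, independently and without bias. The last machine publishes nothing, and uses its own contributions exactly. Let $\hat S$ be the running total of the contributions recorded in this way.

W.h.p. every message, divided by $\omega$, is a point of $\mathbb Z^k$ of norm at most $\|X\|\sqrt b/\omega+\sqrt k=O(\sqrt{k\Lambda})$. By a volume bound, there are at most $(C_2\sqrt\Lambda)^k$ such points. The protocol gives up if a message falls outside this set, so it respects the budget.

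W.h.p., in every stage $s$ and every row, the total rounding error is at most $\sqrt{n_s}$. If $\omega=1$, there is no error. If $\omega>1$ and $L=m$, the bound follows from the triangle inequality. If $\omega>1$ and $L=\ell$, Hoeffding's inequality bounds the failure probability by $2n^{-2}$ per row and stage. The errors of all stages then add up to at most $4\sqrt n$.

*The votes.* Before stage $s$, put

$$T_s=(|\kappa|+5+20\cdot2^{-s/4})\sqrt n,\qquad d^{(s)}_i=(T_s-\hat S_i)_+.$$

The columns of stage $s$ take the $(d^{(s)}/\|d^{(s)}\|_2,1)$-vote, or independent fair signs if $d^{(s)}=0$. We claim that w.h.p.

$$\|d^{(s)}\|_2\le n_s/3\qquad\text{for every stage }s. \tag{9}$$

This holds for $s=0$ if $c$ is small enough in terms of $\kappa$.

Condition on the past, and assume (9) at a stage $s$ that is not the last. By Lemma A.3, the mean contribution of the stage is at least $d^{(s)}$ in every coordinate. Let $\xi$ be its centered contribution before rounding. We have $T_s-T_{s+1}\ge(1+2^{s/4})\sqrt{n_s}$, so the bound on the rounding error gives

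$$\|d^{(s+1)}\|_2\le F(\xi):=\big\|(-\xi-2^{s/4}\sqrt{n_s}\,\mathbf 1)_+\big\|_2.$$

By Hoeffding's inequality, $\mathbb EF^2\le2kn_s\exp(-2^{s/2}/2)$. For small enough $c$, this is at most $(n_{s+1}/6)^2$ for all $s$.

The function $F$ is convex and $1$-Lipschitz. Let $\vartheta$ be a subgradient at $\xi$. Resampling column $j$ and its coin lowers $F$ by at most $|\langle\vartheta,X^j\rangle|+|\langle\vartheta,\tilde X^j\rangle|$, where $\tilde X^j$ is the new column. If $A$ is the matrix of the stage, the Efron–Stein inequality gives

$$\operatorname{Var}F\le2\mathbb E\|A\|^2+2n_s=O(n).$$

So $F>n_{s+1}/3$ with probability $O(\ell^4/n)$. A union bound over the stages proves (9).

In the last stage, the mean contribution again covers the deficits, and w.h.p. all fluctuations are $O(\sqrt{n/\ell})$. Thus every row ends at or above $(|\kappa|+5-4-o(1))\sqrt n$, and $w$ is a solution. ∎

### C.3 Proof of Proposition 2.7

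**Part 1.** When $w\ne0$, define its cell by the following data:

- the board;
- the first index $j_0$ maximizing $|w_j|$, and the column $X^{j_0}$;
- the vector $\tilde w$ obtained by rounding each $w_j/|w_{j_0}|$ to the nearest multiple of $n^{-2}$.

The board and $X^{j_0}$ determine $|w_{j_0}|$. Each remaining condition concerns a single column, so these cells are products. For each board, add the product cell on which $w=0$, with an arbitrary unit vector. There are at most $2^{B+O(n\ell)}$ cells. On the cells with $w\ne0$, put $u=\tilde w/\|\tilde w\|_2$. Success implies $Xu\ge-1/n$ in every coordinate.

We first exclude nearly sparse $u$, by the usual argument for compressible vectors (Rudelson & Vershynin, 2008). For a fixed unit vector $u$, Paley–Zygmund and Hoeffding give $\|(Xu)_-\|_2\ge\sqrt k/8$, except with probability $e^{-\Omega(k)}$. Consider the unit vectors within distance $\eta$ of a vector with at most $\lceil\eta n\rceil$ nonzero entries. They have a $4\eta$-net of unit vectors of size $e^{O(\eta\log(1/\eta))n}$. For a small constant $\eta$, a union bound and $\|X\|=O(\sqrt n)$ show that w.h.p. all of them satisfy $\|(Xu)_-\|_2\ge\sqrt k/16$.

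So, on success, w.h.p. $u$ is not such a vector. Then $|u_j|\ge\eta/\sqrt n$ on the set $J$ of its $\lceil\eta n\rceil$ largest coordinates in absolute value.

Apply Lemma C.1 with $m=n$ and $\kappa=-1$. It shows that, on success, w.h.p. the guesses are wrong in only $O(nk/\sqrt\ell)$ entries of the columns in $J$. In a free experiment, $J$ is fixed and this event has probability $2^{-(1-o(1))\eta nk}$. Summing over the cells proves the claim with $c'=\eta c/2$.

**Part 2.** Put $D=D(R)$, and fix $\varepsilon\in(0,1)$. By Lemma B.1 and concavity, the average of the $v_i$ is w.h.p. at least $D-o(1)$. Since $v_i\le1$, there are then $\Omega(n)$ rows with $v_i\ge(1-\varepsilon)D$.

For each such row, use the tail of $z_i-\bar z_i$ that points away from zero. By (3), the conditional probability of $|z_i|>(1-\varepsilon)\sqrt{2D\ell}$ is at least $n^{-1+\varepsilon-o(1)}$. These probabilities have a sum tending to infinity. By Lemma A.1, w.h.p. some row exceeds this bound.

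For the matching protocol, put $D'=(1+\varepsilon)D$. If $D'\ge1$, take $w=\mathbf 1$ and write nothing. Otherwise publish $\rho$-copies $Y$ with $1-\rho^2=D'$, which fits the budget. Choose $w$ from $Y$ alone with $\|Yw\|_\infty=O(\sqrt n)$, using (4). Given $Y$, the entries of $X-\rho Y$ are independent and centered, with variance $D'$. In both cases, Bernstein's inequality gives $\|Xw\|_\infty\le(1+\varepsilon)\sqrt{2Dn\ell}$ w.h.p. ∎

## References

Abbe, E., Li, S., & Sly, A. (2022). Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. *STOC*. arXiv:2111.03084.

Balcan, M.-F., Blum, A., Fine, S., & Mansour, Y. (2012). Distributed learning, communication complexity and privacy. *COLT*. arXiv:1204.3514.

Chayti, E. M. (2021). Capacity of binary perceptrons with binary inputs. Report, EPFL.

Dagan, Y., Kur, G., & Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*. arXiv:1902.03498.

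Ding, J., & Sun, N. (2019). Capacity lower bound for the Ising perceptron. *STOC*.

Equitz, W., & Cover, T. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory, 37*, 269–275.

Fang, S., & Venkatesh, S. (1998). The capacity of majority rule. *Random Structures & Algorithms, 12*, 83–109.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc., 54*, 361–372.

Harsha, P., Jain, R., McAllester, D., & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory, 56*, 438–449.

Huang, B. (2024). Capacity threshold for the Ising perceptron. *FOCS*.

Jo, S., & Lee, T. (2026). The exact online threshold for the asymmetric binary perceptron. arXiv:2609.02124.

Kim, J. H., & Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci., 56*, 223–252.

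Krauth, W., & Mézard, M. (1989). Storage capacity of memory networks with binary couplings. *J. Physique, 50*, 3057–3066.

Kushilevitz, E., & Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., Schramm, T., & Zhou, K. (2024). Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.

Lovász, L., Spencer, J., & Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin., 7*, 151–160.

Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc., 109*, 517–522.

Phillips, J., Verbin, E., & Zhang, Q. (2012). Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*.

*Query complexity and noise sensitivity share a threshold in the binary perceptron* (2026). arXiv:2612.24697.

Rudelson, M., & Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math., 218*, 600–633.

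Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc., 289*, 679–706.

Woodruff, D., & Zhang, Q. (2012). Tight bounds for distributed functional monitoring. *STOC*.
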